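# Ranking Cannot Count: Sharp Error Floors for Data-Scored Top-K Device Selection in Device-Edge-Cloud Federated Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

MIDDLE is a mobility-driven federated learning framework in which each edge scores its $m$ devices by a cosine similarity and trains the top $K$. Its convergence theorem assumes that all devices train. We ask what the best possible score could achieve once selection is switched on.

We consider $\mu$-strongly convex smooth losses with gradient dissimilarity $\zeta$, edges of equal size, and $p=K/m\le 1/2$. A score may be any adaptively chosen function of a device's loss, with ties resolved by device index. The minimax error floor over losses and mobility patterns is exactly

$$\frac{(1-2p)^2}{4p(1-p)}\cdot\frac{\zeta^2}{2\mu}.$$

It is attained in every dimension by ranking gradients along a shared random direction. MIDDLE's score, evaluated on up-to-date updates of static devices, has floor $\frac{1-p}{p}\cdot\frac{\zeta^2}{2\mu}$, the largest possible.

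We also analyze the complete MIDDLE algorithm with random ties, $p=1/2$, large edges and at least two steps per cloud period. On one instance it is exact without mobility, yet has error $\Omega(\zeta^2/\mu)$ under every mobility process that mixes the devices.

**CCS CONCEPTS:** • Computing methodologies → Machine learning; • Theory of computation → Convex optimization.

**KEYWORDS:** Federated Learning, Device Selection, Device Mobility, Lower Bounds.

## 1 INTRODUCTION

Hierarchical federated learning (FL) places edge servers between the cloud and the devices. An edge can usually serve only some of its devices in a time step. A common design scores every device and keeps the top $K$. Proposed scores include the local loss [2] and the size of the update [3]. In MIDDLE, Zhang et al. [1] prefer the devices whose updates are least similar to the cloud model.

However, the theory of MIDDLE does not cover selection. Its bound improves with mobility, but it assumes full participation. The experiments in [1] show that accuracy can also fall as mobility grows, and the authors name selection as one reason for the difference. One would like to extend their theorem to the complete algorithm, with a better score if necessary.

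Finding the limit of this program raises two challenges. First, a lower bound must cover scores that change over time and learn from all earlier uploads. Second, a matching rule must control the bias of a top-$K$ average of vectors without losing a factor that depends on the dimension.

In this work, we meet both challenges for smooth, strongly convex losses and edges of equal size. The obstacle is that top-$K$ selection cannot count: once $K$ devices with the same data are present, further copies change nothing. We show that this accounts for the entire minimax error.

Our contributions, for $K\le m/2$, are as follows:

- We prove an error floor for every data-dependent score with index tie-breaking, under any on-device model aggregation. It holds at all times when devices are static or move in groups. Under uniform mixing, nearly the same bound holds for a time exponential in $m$ (Theorem 1).
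- We give a score that matches the floor, including its constant, in every dimension and under every mobility pattern that keeps edges equally full (Theorem 2).
- We show that MIDDLE's score, on up-to-date updates of static devices, has the worst possible floor (Theorem 3). For the complete algorithm with $K=m/2$, random ties and large edges, mobility can create a floor where there was none (Theorem 4).
- For static devices, we extend the exact floor to scores that also use stored local models, provided at most half of the devices can train in a cloud period (Theorem 5).

Uniform sampling uses independent coins for different devices. It lies outside our class and has no floor. The results therefore measure the price of selecting by rank.

## 2 MOTIVATION

Two questions guide the analysis.

**Question 1:** Where does selection by least similarity lead the model?

**Question 2:** Can a different score repair it?

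Consider one edge with ten devices and $K=2$. Two devices have loss $(w-1)^2/2$ and eight have loss $(w-2)^2/2$, so the optimum is $1.8$.

**Response to Question 1:** At any $w\in(1,2)$, the updates of the first two devices have cosine $-1$ with $w$. The others have cosine $+1$. The first two always win, and the model converges to $1$. The score favors updates that shrink the model.

**Response to Question 2:** Preferring the second type in 80% of the steps would give $1.8$. But an edge with the counts reversed has optimum $1.2$ and returns the same uploads for either preference. No sequence of preferences is right for both edges.

The situation changes at $K=5$. The two preferences now lead to $1.6$ and $2$ on the first edge, and to $1$ and $1.4$ on the second. A fair coin between them is correct for both.

## 3 PRELIMINARIES

### 3.1 Device-Edge-Cloud Federated Learning

There are $N$ edges and $M=Nm$ equally weighted devices. Device $i$ has loss $F_i:\mathbb R^d\to\mathbb R$. The objective is $F=\frac1M\sum_iF_i$, with minimizer $w^*$ and error $\mathcal E(w)=F(w)-F(w^*)$.

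In each time step, the devices are partitioned among the edges, $m$ to each. The sequence of partitions is the *mobility trace*, and it is independent of training. Time step $t\ge1$ proceeds as follows.

1. Each edge selects $K$ of its devices.
2. Each selected device forms a starting point from the edge model and its stored local model. This is *on-device aggregation*. It is *off* if the starting point is the edge model.
3. The device takes $I$ gradient steps of size $\eta_t$, stores the result and uploads it.
4. Each edge averages its $K$ uploads.

After every *period* of $T_c$ steps, the cloud averages the edge models and overwrites all edge and local models. We write $w_c$ for the latest cloud model, and $w_c^T$ for its value after $T$ steps. Throughout,

$$p=\frac Km\le\frac12,\qquad \varphi(p)=\frac{(1-2p)^2}{4p(1-p)}.$$

### 3.2 Data-Scored Top-K Selection

**Definition 1.** In a *data-scored top-$K$ rule*, edge $n$ announces at step $t$ a real-valued function $s_{n,t}$ of losses. It selects the $K$ devices with the largest $s_{n,t}(F_i)$, preferring smaller indices in a tie. The function $s_{n,t}$, the on-device aggregation rule and the final output may depend on all earlier uploads in the network, on the mobility trace and on shared random coins.

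A score can thus use loss values, gradients or complete trial runs. It cannot use the device's identity or private coins, and scores serve only to pick the top $K$. Section 6.3 also allows stored models.

MIDDLE's score is $-U(w_c,\Delta_i)$, where

$$U(x,y)=\max\left\{\frac{\langle x,y\rangle}{\|x\|\|y\|},0\right\}.$$

We set $U=0$ if either vector is zero. In the algorithm of [1], $\Delta_i$ is the stored local model minus $w_c$. We call this the *stored* score. In the *fresh* score, $\Delta_i$ is the update that exact local training from $w_c$ would produce. The fresh score fits Definition 1.

## 4 DESIGN OF RANDOM-REFERENCE SELECTION

### 4.1 Overview

Our rule keeps the top-$K$ structure. It replaces the cosine with the cloud model by an inner product with a random vector.

**Algorithm 1: One period of random-reference selection**

1. The cloud draws $\xi\sim\mathcal N(0,\mathrm{Id})$ and broadcasts $w_c$ and $\xi$.
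2. Each device computes $s_i=\langle\xi,\nabla F_i(w_c)\rangle$ from its exact gradient, and keeps this number when it moves.
3. In each time step, every edge selects its $K$ devices with the largest $s_i$. They train from the edge model.
4. After $T_c$ steps, the cloud averages the edge models.

### 4.2 In-Edge Device Selection

The averages of all $K$-subsets of an edge's gradients span a polytope. Algorithm 1 picks the vertex that is extreme in direction $\xi$. The expectation of this vertex is the *Steiner point* of the polytope [12]. Lemma 1 bounds its distance from the mean gradient of the edge.

## 5 THEORETICAL ANALYSIS

We use the following assumptions.

**Assumption 1.** Every $F_i$ is $\beta$-smooth.

**Assumption 2.** Every $F_i$ is $\mu$-strongly convex.

**Assumption 3.** Given the past, the stochastic gradients used in training are unbiased and have variance at most $\sigma^2$.

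**Assumption 4.** For all $w$, $\frac1M\sum_i\|\nabla F_i(w)-\nabla F(w)\|^2\le\zeta^2$.

Assumption 4 is weaker than the bounded-gradient assumption of [1]. Unless stated otherwise, we use the standard schedule $\eta_t=2/(\mu(\gamma+t))$ [4], with any $\gamma\ge2\beta/\mu$. Constants in $O(1/T)$ may depend on the initial error and on all parameters except $T$. Our hard instances use exact gradients.

### 5.1 The Lower Bound

**Theorem 1.** *Consider any data-scored top-$K$ rule, with any on-device aggregation and any step sizes. Let $\hat w$ be its output after $T$ steps. In each case below there are two quadratic instances satisfying Assumptions 1–4, independent of the rule and of $T$, on which the average of $\mathbb E\,\mathcal E(\hat w)$ obeys the stated bound.*

*(a) Suppose the devices form $N$ fixed groups, and each edge always hosts one group. This includes static devices. Then the average is at least*
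$$\varphi(p)\,\frac{\zeta^2}{2\mu}.$$

*(b) Suppose each partition is uniformly distributed, with arbitrary dependence across time. Fix $q\in(p,1/2]$ with $qM$ an integer. Then the average is at least*
$$\left(1-2NTe^{-(q-p)^2m/(2q)}\right)\varphi(q)\,\frac{\zeta^2}{2\mu}.$$

**Proof.** In case (a), set $q=p$. Let $\mathcal A$ contain the $K$ smallest indices of each group, and let $\mathcal B$ contain the next $K$. In case (b), let $\mathcal A$ contain the $qM$ smallest indices overall, and let $\mathcal B$ contain the next $qM$. In both cases, let $\mathcal H$ contain the remaining devices.

Fix a unit vector $e$ and put

$$L=\frac{\zeta}{\mu\sqrt{q(1-q)}},\qquad f_0(w)=\frac\mu2\|w\|^2,\qquad f_1(w)=\frac\mu2\|w-Le\|^2.$$

In instance $j\in\{0,1\}$, the devices in $\mathcal A$, $\mathcal B$ and $\mathcal H$ have losses $f_0$, $f_1$ and $f_j$, respectively. Both instances have gradient variance $\mu^2L^2q(1-q)=\zeta^2$ at every point. Their optima are $qLe$ and $(1-q)Le$. Hence, at any $w$, the average of their errors is at least

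$$\frac\mu2\left(\frac{(1-2q)L}{2}\right)^2=\varphi(q)\frac{\zeta^2}{2\mu}.\tag{1}$$

Call a trace *covered* if, in each of the first $T$ steps, every edge holds at least $K$ members of $\mathcal A$ and at least $K$ members of $\mathcal B$. Run both instances on the same covered trace with the same coins. We show by induction that the uploads agree.

If they agree before step $t$, the score functions at step $t$ agree. Each member of $\mathcal H$ shares its edge with $K$ devices that have the same loss and smaller indices, so it is not selected. Every edge therefore selects the top $K$ among its members of $\mathcal A\cup\mathcal B$. These devices have the same losses and stored models in both runs, so they upload the same models.

Thus the outputs agree on a covered trace, and (1) applies. In case (a), every trace is covered.

In case (b), the number of members of $\mathcal A$ at a given edge and step is hypergeometric with mean $qm$. Chernoff's bound remains valid for sampling without replacement [14]. So this number is below $pm$ with probability at most $e^{-(q-p)^2m/(2q)}$. The same holds for $\mathcal B$, and a union bound finishes the proof. ∎

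For fixed $p<1/2$, the bound in (b) can be made to approach the bound in (a) whenever $m\to\infty$ and $\log(NT)=o(m)$.

**Remark 1 (random ties).** Both bounds hold under arbitrary tie-breaking if three conditions are met: the scores almost surely separate $f_0$ from $f_1$, on-device aggregation is off, and uploads do not reveal their senders. Indeed, on a covered trace every edge then receives $K$ copies of the preferred type's update, in both instances.

**Remark 2 (distinct devices).** Common scores need neither duplicate devices nor a tie-breaking convention. Suppose the score of $\frac\mu2\|w-ae\|^2$ is always strictly quasi-convex in $a$. This holds for the local loss, the update norm, and the inner product of the gradient with any vector not orthogonal to $e$.

Give the devices distinct values of $a$. Use $[-\epsilon,0)$ for $\mathcal A$ and $(L,L+\epsilon]$ for $\mathcal B$. For $\mathcal H$, use $(0,\epsilon)$ in one instance and $(L-\epsilon,L)$ in the other. By strict quasi-convexity, each member of $\mathcal H$ scores strictly below all of $\mathcal A$ or strictly below all of $\mathcal B$. The induction above applies. After rescaling to meet Assumption 4, both bounds hold up to a term that vanishes as $\epsilon\to0$.

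### 5.2 The Matching Upper Bound

For vectors $g_1,\dots,g_m$, let $\bar g$ be their mean and let $V=\frac1m\sum_i\|g_i-\bar g\|^2$. Let $g_S$ be the mean over a set $S$ of size $k$. Then
$$g_S-\bar g=\sum_i\left(\frac{\mathbf 1_{i\in S}}{k}-\frac1m\right)(g_i-\bar g),$$
and Cauchy–Schwarz gives the classical bound (cf. [11])

$$\|g_S-\bar g\|^2\le\frac{m-k}{k}V.\tag{2}$$

**Lemma 1.** *Let $K\le m/2$ and $\xi\sim\mathcal N(0,\mathrm{Id})$. Let $S(\xi)$ index the $K$ largest values of $\langle\xi,g_i\rangle$, with any tie-breaking. Then*
$$\|\mathbb E\,g_{S(\xi)}-\bar g\|^2\le\varphi(K/m)\,V.$$

**Proof.** Translate the vectors so that $\bar g=0$. Let $h(\xi)=\max_{|S|=K}\langle\xi,g_S\rangle$. This function is Lipschitz, and $\nabla h(\xi)=g_{S(\xi)}$ almost everywhere. Gaussian integration by parts and the symmetry of $\xi$ give

$$\mathbb E\,g_{S(\xi)}=\mathbb E[\xi h(\xi)]=\mathbb E[\xi h_o(\xi)],\qquad h_o(\xi)=\frac{h(\xi)-h(-\xi)}2.\tag{3}$$

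Fix $\xi$. Let $z_1\le\dots\le z_m$ be the sorted values $\langle\xi,g_i\rangle$, and put $v(\xi)=\frac1m\sum_iz_i^2$. Since the $z_i$ sum to zero,

$$h_o(\xi)=\frac1{2K}\Big(\sum_{i\le K}z_i+\sum_{i>m-K}z_i\Big)=-\frac1{2K}\sum_{K<i\le m-K}z_i.$$

If $m=2K$, this is zero. Otherwise, the mean of the middle $m-2K$ values lies between the mean of the lowest $m-K$ values and the mean of the highest $m-K$ values. By (2), its square is at most $\frac{K}{m-K}v(\xi)$. Hence

$$h_o(\xi)^2\le\frac{(m-2K)^2}{4K^2}\cdot\frac K{m-K}\,v(\xi)=\varphi(K/m)\,v(\xi).$$

Finally, $\mathbb E\,v(\xi)=V$. For every unit vector $u$, (3) and Cauchy–Schwarz give
$$\langle u,\mathbb E\,g_{S(\xi)}\rangle^2\le\mathbb E\langle u,\xi\rangle^2\cdot\mathbb E\,h_o(\xi)^2\le\varphi(K/m)V.\qquad∎$$

The next lemma adapts the usual analysis of biased gradients [10] to cloud periods.

**Lemma 2.** *Let Assumptions 1–4 hold, with on-device aggregation off. For a period that starts at $w$, let $G$ be the average of $\nabla F_i(w)$ over its $NKT_c$ selections. Suppose that, given the trace and the earlier periods, $\|\mathbb EG-\nabla F(w)\|\le B$ always holds. Then*
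$$\mathbb E\,\mathcal E(w_c^T)\le \frac{B^2}{2\mu}+O(1/T).$$

**Proof.** Condition on the trace and the earlier periods. Let $D=\mathcal E(w)$, let $\eta$ be the first step size of the period, and put $H=IT_c\eta$. Below, $C$ denotes constants independent of $w$, the trace and the period.

Assumptions 1 and 4 give $\max_i\|\nabla F_i(w)\|\le\sqrt{2\beta D}+\sqrt M\zeta$. Let $\delta$ be the largest distance from $w$ of any model computed so far in the period. Averaging does not increase $\delta$. One parallel local step increases it by at most $\eta$ times the sum of $\max_i\|\nabla F_i(w)\|$, $\beta\delta$ and the largest noise norm. There are $IT_c$ such steps, so $\mathbb E\delta^2\le C\eta^2(1+D)$.

The step sizes within the period differ from $\eta$ by $O(\eta^2)$. Replacing them by $\eta$, and each gradient by its value at $w$, shows that the next cloud model is

$$w^+=w-HG+\nu+\rho.$$

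Here the noise satisfies $\mathbb E\nu=0$ and $\mathbb E\|\nu\|^2\le C\eta^2$, and the remainder satisfies $\mathbb E\|\rho\|^2\le C\eta^4(1+D)$. The bias bound and strong convexity give
$$2\langle\nabla F(w),\mathbb EG\rangle\ge\|\nabla F(w)\|^2-B^2\ge2\mu D-B^2.$$
By smoothness,
$$\mathbb E\,\mathcal E(w^+)\le(1-\mu H)D+\frac{HB^2}2+C\eta^2(1+D).$$

Let $e_r$ be the positive part of $\mathbb ED-B^2/(2\mu)$ in period $r$. Since $r\mu H\to2I\ge2$, for all large $r$ we have
$$e_{r+1}\le\Big(1-\frac3{2r}\Big)e_r+\frac C{r^2}.$$
Induction gives $e_r=O(1/r)$. ∎

**Theorem 2.** *Under Assumptions 1–4, for every dimension, every mobility trace and any tie-breaking, Algorithm 1 satisfies*
$$\mathbb E\,\mathcal E(w_c^T)\le\varphi(p)\frac{\zeta^2}{2\mu}+O(1/T).$$
*Consequently, over data-scored top-$K$ rules with $K\le m/2$,*
$$\inf_{\text{rules}}\ \sup_{\text{losses, traces}}\ \limsup_{T\to\infty}\ \mathbb E\,\mathcal E(w_c^T)=\varphi(p)\frac{\zeta^2}{2\mu}.$$

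**Proof.** Condition on the trace and the earlier periods, and fix a time step. Let $V_n$ be the variance of the gradients $\nabla F_i(w_c)$ within edge $n$. The variance decomposition and Assumption 4 give $\frac1N\sum_nV_n\le\zeta^2$.

The edge means average to $\nabla F(w_c)$. By Lemma 1, the expected average of the selected gradients differs from it by at most
$$\frac1N\sum_n\sqrt{\varphi(p)V_n}\le\sqrt{\varphi(p)}\,\zeta.$$
Average over the period and apply Lemma 2. Theorem 1(a) gives the reverse inequality. ∎

**Remark 3.** Ordering the distinct gradients uniformly at random would not give Lemma 1. Take three classes of sizes $K$, $K$ and $m-2K\le K$, with the first two nearly equal. The third class has true weight $1-2p$ but expected share $(1-2p)/(3p)$. As $p\to1/2$, the squared bias is about $(1-2p)V/9$, whereas $\varphi(p)V$ is about $(1-2p)^2V$.

## 6 EVALUATION RESULTS

We now compare MIDDLE with this limit. The evaluation is analytical and uses no simulations.

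### 6.1 Overall Performance

**Theorem 3.** *Under Assumptions 1–4, with on-device aggregation off, every way of selecting $K$ devices per edge before they train satisfies*
$$\mathbb E\,\mathcal E(w_c^T)\le\frac{1-p}{p}\cdot\frac{\zeta^2}{2\mu}+O(1/T).$$
*On a one-dimensional instance with static devices, MIDDLE's fresh score attains this floor under any tie-breaking, even when started at $w^*$.*

**Proof.** For the upper bound, repeat the proof of Theorem 2 with (2) in place of Lemma 1.

For the example, put $L=\zeta/(\mu\sqrt{p(1-p)})$. Give each edge $K$ devices with loss $\frac\mu2(w-1)^2$ and $m-K$ devices with loss $\frac\mu2(w-1-L)^2$. Start at $w^*=1+(1-p)L$.

For $w_c\in(1,1+L)$, the first type has $U=0$ and the second has $U=1$. Only the first type trains. Since $\mu\eta_t<1$ and $\sum_t\eta_t=\infty$, the model stays in this interval and converges to $1$. Its error tends to $\frac\mu2(1-p)^2L^2$, which is the stated floor. ∎

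**Table 1: Worst-case floors, in units of $\zeta^2/(2\mu)$.**

| $p$ | Fresh MIDDLE score | Best data-scored rule | Ratio |
|---|---|---|---|
| 0.05 | 19 | 81/19 | 4.46 |
| 0.10 | 9 | 16/9 | 5.06 |
| 0.25 | 3 | 1/3 | 9 |
| 0.40 | 3/2 | 1/24 | 36 |
| 0.50 | 1 | 0 | ∞ |

As $p\to0$, the best redesign of the score gains only a factor of four. At $p=1/2$, the nominal participation rate in [1], it removes the floor.

### 6.2 The Effect of Mobility

Here we analyze the complete algorithm of [1], with stored scores and on-device aggregation for newly arrived devices. Ties are broken uniformly at random, so device indices cause no bias.

Call a mobility process *mixing* if the law of the partition at step $t$ tends to the uniform law. For example, let each device leave its place with probability $P>0$ in each step, and permute those devices uniformly among the vacated places. This process is mixing however small $P$ is.

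**Theorem 4.** *There is an absolute constant $C_0$ such that the following holds. Let $N$ be a multiple of four, $T_c\ge2$ and $m=2K\ge C_0\log(NT_c)$. There are a one-dimensional instance satisfying Assumptions 1–4 and an initial placement on which MIDDLE, started at $w^*$, behaves as follows.*

*(a) Without mobility, $w_c^T=w^*$ for all $T$.*

*(b) Under every mixing mobility process, $\liminf_{T\to\infty}\mathbb E\,\mathcal E(w_c^T)\ge\zeta^2/(1000\mu)$.*

**Proof.** Put $L=4\zeta/(\sqrt3\mu)$. A device of type $b\in\{0,1\}$ has loss $\frac\mu2(w-1-bL)^2$. A quarter of the devices have type 1, so $w^*=1+L/4$. Initially, every edge holds a single type.

Without mobility, every edge runs gradient descent on its own type. All curvatures are equal, so the average of the edge models runs gradient descent on $F$. This proves (a).

*Notation for (b).* Fix a period and number its steps $k=1,\dots,T_c$. Let $\theta_k=1-(1-\mu\eta)^I$, where $\eta$ is the step size at step $k$. These numbers decrease in $k$. We consider periods late enough that $\theta_{T_c}\ge0.8\,\theta_1$.

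Every starting point is a convex combination of an edge model and a stored model. Hence all models stay in $[1,1+L)$. Write $w_c=1+Lz$, and call $(w-w_c)/L$ the *displacement* of a model $w$. A device of type $b$ that starts step $k$ at displacement $s$ ends at

$$(1-\theta_k)s+\theta_k(b-z).\tag{4}$$

Call a device *free* if its stored displacement is at most zero. Free devices have $U=0$, and all others have $U=1$. An edge with at least $K$ free devices therefore selects a uniform $K$-subset of them. At step 1, every device is free.

*Good periods.* Call the period *good* if every edge satisfies the following conditions.

1. At each step, it holds at most $0.251m$ devices of type 1.
2. At step 1, the fraction of type 1 among its selected devices is at most $0.26$.
3. At each later step, it holds at most $0.13m$ devices of type 1 that were not selected at step 1.
4. At each later step with at least $K$ free devices, the fraction of type 1 among the selected devices exceeds that among the free devices by at most $0.01$.

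The count in condition 1 is asymptotically hypergeometric with mean $m/4$. Given a trace that satisfies condition 1, the fraction in condition 2 has mean at most $0.251$. Given such a trace, the count in condition 3 is a sum of independent hypergeometric variables, one for each edge at step 1, with total mean at most $0.1255m$. Condition 4 concerns a uniform $K$-subset, given the past.

Hoeffding's bound for sampling without replacement [14] applies in each case. Thus
$$\epsilon:=\limsup\Pr(\text{the period is not good})\le4NT_ce^{-cm}$$
for an absolute $c>0$. Choose $C_0$ so that $4T_c\epsilon\le10^{-4}$.

*Drift in a good period.* Suppose $z\ge0.22$. By (4), after step 1 all devices of type 0 are free, and no selected device of type 1 is free. Every edge has displacement at most $\theta_1(0.26-z)\le0.05\,\theta_2$.

We show by induction that both statements about free devices persist. Suppose that before step $k\ge2$, all devices of type 0 are free and no device of type 1 selected at step 1 is free. Each edge then has at least $0.749m>K$ free devices, so only free devices are selected. By conditions 3 and 4, the selected fraction of type 1 is at most
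$$\frac{0.13}{0.13+0.749}+0.01<0.16.$$

At $k=2$, every starting displacement is at most $0.05\,\theta_2$. By (4), devices of type 0 remain free, and every edge ends at displacement at most $\theta_2(0.21-z)<0$.

At $k\ge3$, the edge models and the stored models of the selected devices have nonpositive displacement, and so do the starting points. Devices of type 0 again remain free, and every edge ends at displacement at most $\theta_k(0.16-z)<0$. This completes the induction.

Put $y=\max\{z-0.22,0\}$, and let $y^+$ be its value after the period. We have shown that $y^+\le(1-\theta_{T_c})y$ in a good period with $z\ge0.22$.

*The long-run error.* In every period, (4) shows that $z$ changes by at most $T_c\theta_1$. In particular, $y^+\le T_c\theta_1$ if $z<0.22$. Combining the cases and using $y\le1$,

$$\mathbb E(y^+)^2\le(1-0.8\,\theta_1)\,\mathbb Ey^2+3T_c\theta_1\Pr(\text{not good})+T_c^2\theta_1^2.$$

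Across periods, $\theta_1$ tends to zero and has infinite sum. Hence $\limsup\mathbb Ey^2\le4T_c\epsilon\le10^{-4}$. Since $|z-1/4|+y\ge0.03$, the triangle inequality in $L^2$ gives $\liminf\mathbb E(z-1/4)^2\ge0.02^2$. Finally,
$$\mathcal E(w_c)=\frac{8\zeta^2}{3\mu}\Big(z-\frac14\Big)^2,$$
which proves (b). ∎

**Remark 4.** Theorem 4 does not contradict the bound in [1], which assumes full participation. It shows that the conclusion drawn from that bound, that mobility reduces the error, does not extend to the complete algorithm. Mobility turns differences between edges into differences within edges, where selection can act on them. Reducing the step sizes by increasing $\gamma$ does not help.

### 6.3 The Effect of the Cloud Interval

Stored models let a score tell which devices have already trained. To cover this, extend Definition 1 so that a score may also depend on what the device has received and computed in the current period. The extended class contains MIDDLE's stored score with index tie-breaking.

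**Theorem 5.** *Let Assumptions 1–4 hold, let the devices be static, and suppose $T_cK\le m/2$. The minimax floor of the extended class is exactly $\varphi(T_cp)\,\zeta^2/(2\mu)$.*

**Proof.** For the lower bound, use the instances of Theorem 1 with $q=T_cp$. In each edge, put the first $T_cK$ devices in $\mathcal A$ and the next $T_cK$ in $\mathcal B$. Before any step of a period, each of these sets still has at least $K$ members in the edge that have not trained in that period. These members tie with the devices of the same loss in $\mathcal H$ and precede them. So $\mathcal H$ is never selected, the two runs agree, and (1) applies.

For the upper bound, run Algorithm 1 but rank devices last once they have trained in the period. Each edge then selects its top $T_cK$ devices once each. Apply Lemma 1 with $T_cK$ in place of $K$, average over the edges, and apply Lemma 2. ∎

## 7 RELATED WORK

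Mobility in hierarchical FL has been analyzed by Feng et al. [5], by Chen et al. [6] and by Zhang et al. [1]. These works prove upper bounds for particular algorithms. They do not determine the limit of in-edge selection.

Cho et al. [2] gave the closest analysis of biased selection. Their upper bound for a given strategy contains a term that does not vanish with time. More recently, Xu et al. [7] bounded the gradient bias of determinantal scheduling, and Morishita [15] studied bias floors caused by enrollment and participation. Such results concern a given selection mechanism and leave open how well the best score can do. To our knowledge, Theorems 1 and 2 give the first minimax floor over all data-dependent top-$K$ scores.

Lower bounds from indistinguishable populations are known for uncontrolled participation [8] and for Byzantine devices [9]. Theorem 1 uses the same two-instance method. In our setting every device is honest and available, and the designer controls the ranking.

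The upper bound combines classical tools. Inequality (2) is a Chebyshev-type bound on conditional means [11], and (3) is a standard formula for the Steiner point [12]. Averaging an order statistic over random directions also underlies the projection median [13]. Our contribution is to show that these tools give a constant that is independent of the dimension and equal to the lower bound.

## 8 CONCLUSION

For smooth strongly convex losses, equal edges and $K\le m/2$, we determined the minimax error floor of data-scored top-$K$ selection. A random reference direction attains it, and it vanishes only at $K=m/2$. MIDDLE's fresh score has the largest possible floor on static devices, and mobility can create a floor in the complete algorithm.

Below one half, a guarantee of exact convergence needs something beyond a better function of the data, such as private coins or participation records. We have not determined the minimax floor for $K>m/2$, or under uniform mixing beyond the exponential horizon of Theorem 1(b).
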